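\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Bt}{\widetilde{\mathbf{B}}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Lv}{L_{\mathbf{v}}}
\newcommand{\cM}{c_{\M}}
\newcommand{\cMt}{c_{\Mt}}
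\newcommand{\cmls}{c_{\mathrm{MMLS}}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Manifold Free Riemannian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian gradient descent can be run on a manifold known only through samples, by
taking the tangent spaces and the retraction from the Manifold Moving Least-Squares
(MMLS) projection. Shustin, Avron and Sober introduced this method and proved that it
reaches an approximately stationary point, with a fixed step or with backtracking, and
with an exact or a sampled gradient. In this paper we give one short proof of all four
cases. The MMLS projection fixes its image and is constant along flat fibers, and these
two properties determine its differential. From the resulting formula one reads off that
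the computed gradient gives the slope of the pulled-back cost up to the sampling error,
and a standard descent argument finishes the proof. No theory of retractions and no
perturbation theorem for projectors is needed. The proof also removes the hypotheses on
the defect of the retraction and improves the constants in the iteration bounds.
\end{abstract}

\section{Introduction}

In many constrained optimization problems the feasible set is a manifold for which we
have data but no equations. Consider
\begin{equation}\label{eq:problem}
\min_{p\in\M} f(p),
\end{equation}
where $f:\R^D\to\R$ has a Lipschitz gradient, and the closed $d$-dimensional submanifold
$\M\subset\R^D$ is known through a sample with fill distance $h$. The MMLS method of
Sober and Levin \cite{SL} fits local polynomials of degree $m$ to the sample. It produces
an approximating manifold $\Mt$ and a projection $\cP$ onto it. Shustin, Avron and Sober
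\cite{SAS} treat Problem~\eqref{eq:problem} with the iteration
\begin{equation}\label{eq:iteration}
x_{i+1}=\cP\bigl(x_i-\alpha_i\, g(x_i)\bigr),
\end{equation}
which they call MMLS-RO gradient descent. Here $g$ is an approximate Riemannian gradient,
computed either from $\nabla f$ or from samples of $f$.

Their main theorem comes in four variants \cite[Theorems 26--29]{SAS}, one for each step
rule and each way of computing $g$. It states that the iteration meets a gradient
tolerance $\tau$ in $O(1/\tau^2)$ steps, provided $\tau$ exceeds a level set by the
sampling, and that the corresponding point of $\M$ is then nearly stationary for
Problem~\eqref{eq:problem}.

The proof in \cite{SAS} compares \eqref{eq:iteration} with exact Riemannian gradient
descent on $\Mt$, and this creates two errors. The first, between $g$ and the Riemannian
gradient on $\Mt$, is bounded with a perturbation theorem for orthogonal projectors
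\cite{CCL}. The second is the failure of $\xi\mapsto\cP(x+\xi)$ to be a retraction. It is
studied with the retractors of \cite{AM} and an implicitly defined correction curve, and
is bounded by a constant $\Lv$. That constant enters each descent inequality additively
and has to be absorbed by further hypotheses.

We skip this comparison. Descent depends only on the derivative of $f\circ\cP$ along the
search direction, and that derivative can be computed. The differential of $\cP$ simply
sends each tangent vector of the local polynomial to the tangent vector of $\Mt$ with the
same local coordinates.

\begin{rem}[What is taken from the literature]
Like \cite{SAS}, we start from the properties of MMLS established in \cite{SL,SRD}. They
define the constants in the theorem, involve neither the cost nor the algorithm, and are
stated in Subsection~\ref{sec:mmls}. No result proved in \cite{SAS} is used. In
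particular, the estimate for the sampled gradient is proved in Appendix~\ref{sec:app},
where we spell out the regularity that it requires.
\end{rem}

\subsection{Contributions}
\begin{itemize}
\item We compute the differential of the MMLS projection (Lemma~\ref{lem:dp}), and obtain
all the gradient estimates we need from one three-term identity (Lemma~\ref{lem:grad}).
This replaces Lemmas 12, 14, 15 and 35 of \cite{SAS} and the results of \cite{AM,CCL}
behind them.
\item We prove the four variants of the main theorem together (Theorem~\ref{thm:main}),
for the same step sizes. The constant $\Lv$ disappears from the hypotheses and from the
attainable accuracy. The fixed-step iteration bound improves by a factor of four, and the
range of the Armijo parameter grows from $(0,1/4)$ to $(0,1/2)$.
\item The same descent argument gives the results of \cite{SAS} for generic manifold
learning methods, with the same constants and fewer hypotheses
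(Corollary~\ref{cor:generic}).
\end{itemize}

\subsection{Related Work}
The closest work is \cite{SAS}, to which the algorithm and the theorem are due. We know
of no other proof of that theorem. Our argument draws on two subjects.

\paragraph{Riemannian Optimization.}
The scheme of a quadratic bound on the pullback, sufficient decrease and a telescoping sum
is that of Boumal, Absil and Cartis \cite{BAC}. Lemma~\ref{lem:quad} and
Theorem~\ref{thm:descent} follow it, as does \cite{SAS}. That descent tolerates a relative
error in the gradient is classical \cite{Polyak,Carter}; inexact Riemannian methods are
studied in \cite{LBNL,ZDWP}. Composing the cost with a map defined in the ambient space is
also a known device \cite{XLT,YL}. Later work on manifolds given by data
\cite{KSDHD,HKT,MM} analyzes algorithms different from \eqref{eq:iteration}.

\paragraph{MMLS.}
The projection was introduced in \cite{SL} and extended to functions in \cite{SAL}. Sober,
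Ravier and Daubechies \cite{SRD} bounded the errors in its local parametrizations. Their
Corollary~1 differentiates the induced local map from $\M$ to $\Mt$, and is the nearest
antecedent of Lemma~\ref{lem:dp}. That lemma covers all ambient directions by using the
familiar fact that the differential of an idempotent map at a fixed point is a linear
projection. The appendix adapts standard arguments for moving least-squares
\cite{Wendland,MSD}.

\section{Preliminaries}

In this section we fix notation and describe the algorithm. Norms are Euclidean for
vectors and spectral for matrices. The Riemannian gradient $\grad_{\M}f(p)$ is the
orthogonal projection of $\nabla f(p)$ on $T_p\M$. Throughout, $m\ge1$ and
\[
\eta\coloneqq\sqrt{D}\,h^m .
\]

\subsection{The MMLS Projection}\label{sec:mmls}

The sample $\{r_j\}\subset\M$ is quasi-uniform: each point of $\M$ is within $h$ of a
sample, and distinct samples are at least $2h/c_{qu}$ apart. For a point $r$ near $\M$,
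MMLS first selects a $d$-dimensional subspace $H$ and an origin $q$, with $r-q\perp H$ and
with $q$ within $h$ of a sample. Let the columns of $\bU\in\R^{D\times d}$ be an
orthonormal basis of $H$, and let $t_j=\bU^\T(r_j-q)$. MMLS then finds the polynomial
$\pi:\R^d\to\R^D$ of degree at most $m$ that best fits the data $(t_j,r_j)$ in a weighted
least-squares sense, and sets $\cP(r)=\pi(0)$. The approximating manifold is
$\Mt=\cP(\M)$.

We work under the hypotheses of the results that \cite{SAS} quotes from \cite{SL,SRD}.
Thus $\M$ is of class $C^{m+1}$, the least-squares problems are well posed, and
$h\le h_0$. The weights are smooth, decreasing and compactly supported at scale $h$. They
satisfy the Injectivity Conditions of \cite[Section 3.1]{SRD}, and the weight of the
second step is interpolatory. We use only the following conclusions, in which the
constants are independent of $h$ and of the point.

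\begin{enumerate}
\item[(F1)] The map $\cP$ is smooth on an open set $\cU\supset\M\cup\Mt$, the uniqueness
domain. It takes values in $\Mt$, is the identity on $\Mt$, and maps $\M$ bijectively onto
$\Mt$ \cite[Corollary 4.18, Theorems 4.19 and 4.21]{SL}.

\item[(F2)] Let $p\in\M$ and $x=\cP(p)$. Then $p$, $x$, and the points $x+n$ with
$n\perp H$ small all have the same $q$ and $H$, hence the same $\pi$
\cite[Lemma 4.7]{SL}. In particular $\cP(x+n)=x$.

\item[(F3)] We have $\|x-p\|\le\cmls\,\eta h$. If $\Mt$ is a manifold at $x$, then $\M$
and $\Mt$ are locally graphs over $H$. That is, they have parametrizations
$\varphi,\widetilde\varphi$ with $\varphi(0)=p$, $\widetilde\varphi(0)=x$ and
$\bU^\T(\varphi(t)-q)=\bU^\T(\widetilde\varphi(t)-q)=t$. The matrices
\[
\A\coloneqq\D\pi(0),\qquad \B\coloneqq\D\varphi(0),\qquad
\Bt\coloneqq\D\widetilde\varphi(0)
\]
satisfy $\|\A-\B\|\le\cM\eta$ and $\|\A-\Bt\|\le\cMt\eta$
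\cite[Lemmas 3 and 4, Eqs.~(22) and (24)]{SRD}.
\end{enumerate}

From now on $x$ is a point at which $\Mt$ is a manifold, and $p$, $\bU$, $\A$, $\B$, $\Bt$
are the objects attached to it. The least-squares problem for $\pi$ splits into an
$H$-component and an $H^\perp$-component. In the first, the polynomial $t\mapsto t$ fits
the data exactly, so $\bU^\T(\pi(t)-q)=t$ as well. Differentiating the three graph
relations gives
\begin{equation}\label{eq:graph}
\bU^\T\A=\bU^\T\B=\bU^\T\Bt=\mathbf{I}_d,
\qquad\text{and hence}\qquad
\|v\|\le\min\{\|\A v\|,\|\B v\|\}\quad(v\in\R^d).
\end{equation}

When $f$ is known only on the sample, one also fits a polynomial $\pi_f$ of degree at most
$m$ to the data $(t_j,f(r_j))$ \cite{SAL}. As in \cite{SAS}, $c_f$ denotes a constant such
that, at all points,
\begin{equation}\label{eq:cf}
\|\nabla\pi_f(0)-\B^\T\nabla f(p)\|\le c_f\,\eta .
\end{equation}
Our bounds hold for any such $c_f$. Its behavior as $h\to0$ is the subject of
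Appendix~\ref{sec:app}.

\subsection{The MMLS-RO Gradient Algorithm}\label{sec:alg}

The approximate tangent space at $x$ is $\Tt_x\coloneqq\operatorname{Range}(\A)$. The
approximate gradient is
\begin{equation}\label{eq:g}
g(x)\coloneqq\A(\A^\T\A)^{-1}w\in\Tt_x,
\end{equation}
where $w\in\R^d$ depends on the access to $f$, as shown in Table~\ref{tab:models}. The
table also defines two error levels $e(x)$ and $e_\M(x)$. They are exactly the expressions
that occur in \cite[Theorems 26--29]{SAS}.

\begin{table}[ht]
\centering
\caption{The two models of access to the cost function.}\label{tab:models}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & First-order ($\nabla f$ is known) & Zeroth-order ($f$ is sampled)\\
\hline\hline
$w$ & $\A^\T\nabla f(x)$ & $\nabla\pi_f(0)$\\
\hline
$e(x)$ & $\cMt\|\nabla f(x)\|\,\eta$
 & $\bigl((2\cM+\cMt)\|\nabla f(p)\|+c_f+\cmls\bigr)\eta$\\
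\hline
$e_\M(x)$ & $\bigl(\cM\|\nabla f(x)\|+\cmls\bigr)\eta$
 & $\bigl(2\cM\|\nabla f(p)\|+c_f\bigr)\eta$\\
\hline
\end{tabular}
\end{table}

\begin{assumption}[Standing assumptions]\label{as:standing}
In the setting of Subsection~\ref{sec:mmls}:
\begin{enumerate}
\item $\nabla f$ is $L$-Lipschitz on the convex hull of $\M\cup\Mt$, and $f\ge f^\star$ on
$\M\cup\Mt$.
\item For some $Q>0$, the set $K=\{(y,\xi):y\in\Mt,\ \xi\in\Tt_y,\ \|\xi\|\le Q\}$ is
compact, and $y+\xi\in\cU$ for all $(y,\xi)\in K$.
\item $h$ is small enough that $Lh\le1$ and, in the zeroth-order model,
$Lh(1+\cMt\eta)\le1$.
\end{enumerate}
\end{assumption}

Items 1 and 2 are Assumptions 11, 13 and 19 of \cite{SAS}, and $Lh\le1$ enters there
through Lemma~12. The factor $1+\cMt\eta$ can be dropped under the hypotheses of
\cite{SAS}; see Remark~\ref{rem:smallh}.

Fix a tolerance $\tau>0$. Starting from $x_0\in\Mt$, we run \eqref{eq:iteration} and
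return the first iterate at which
\begin{equation}\label{eq:stop}
\|g(x)\|\le\tau\qquad\text{or}\qquad\|g(x)\|<2e(x).
\end{equation}
In \cite{SAS} the second alternative is excluded by hypothesis. It is redundant when
$\tau\ge2\sup e$. Whenever a step is taken, we therefore have
\[
\beta\coloneqq1-e(x)/\|g(x)\|\in[1/2,1].
\]
There are two step rules.
\begin{itemize}
\item \emph{Fixed step} with constant $\Lh>0$: take $\alpha=\min\{Q/\|g\|,\ \beta/\Lh\}$.
\item \emph{Backtracking} with $\bar\alpha>0$ and $\gamma,\delta\in(0,1)$: let
$\widehat\alpha=\min\{\bar\alpha,\ Q/\|g\|\}$, and take the first $\alpha$ among
$\widehat\alpha,\gamma\widehat\alpha,\gamma^2\widehat\alpha,\dots$ whose step lowers $f$ by
at least $\delta\alpha\|g\|^2$. As in the theorems of \cite{SAS}, this test uses values of
$f$ itself in both models.
\end{itemize}

\section{The Riemannian Components}

In this section we expand $F\coloneqq f\circ\cP$ around $x$ along $\Tt_x$, under
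Assumption~\ref{as:standing}. We begin with the formula on which the proof rests.

\begin{lemma}[Differential of the MMLS projection]\label{lem:dp}
We have $\D\cP(x)=\Bt\bU^\T$. Consequently,
\begin{equation}\label{eq:defect}
\|\D\cP(x)\xi-\xi\|\le\cMt\,\eta\,\|\xi\|\qquad(\xi\in\Tt_x).
\end{equation}
\end{lemma}

\begin{proof}
By (F1), $\cP\circ\widetilde\varphi=\widetilde\varphi$, so $\D\cP(x)\Bt=\Bt$. By (F2),
$\D\cP(x)$ vanishes on $H^\perp=\ker\bU^\T$. By \eqref{eq:graph}, this kernel contains
$u-\Bt\bU^\T u$ for every $u\in\R^D$. Hence $\D\cP(x)u=\Bt\bU^\T u$. For $\xi=\A v$ we get
$\D\cP(x)\xi-\xi=(\Bt-\A)v$, and \eqref{eq:defect} follows from (F3) and
$\|v\|\le\|\xi\|$.
\end{proof}

Next we show that $g$ gives the slope of $F$, and that it controls stationarity on $\M$.

\begin{lemma}[Slope and stationarity]\label{lem:grad}
In both models,
\begin{align}
|\D F(x)\xi-\ip{g(x)}{\xi}|&\le e(x)\|\xi\|\qquad(\xi\in\Tt_x),\label{eq:slope}\\
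\|\grad_\M f(p)\|&\le\|g(x)\|+e_\M(x).\label{eq:station}
\end{align}
\end{lemma}

\begin{proof}
In the first-order model let $z=\nabla f(x)$ and $s=0$. In the zeroth-order model let
$z=\nabla f(p)$ and $s=(c_f+\cM\|z\|)\eta$. Then $\|\A^\T z-w\|\le s$, by \eqref{eq:cf} and
(F3) in the second case. For $\xi=\A v$, Eq.~\eqref{eq:g} gives
$\ip{z-g}{\xi}=\ip{\A^\T z-w}{v}$, whose modulus is at most $s\|\xi\|$ by
\eqref{eq:graph}. So for all $y,u\in\R^D$ and $\xi\in\Tt_x$,
\begin{equation}\label{eq:three}
\begin{split}
|\ip{y}{u}-\ip{g}{\xi}|&=|\ip{z-g}{\xi}+\ip{z}{u-\xi}+\ip{y-z}{u}|\\
&\le s\|\xi\|+\|z\|\,\|u-\xi\|+\|y-z\|\,\|u\|.
\end{split}
\end{equation}
We apply this twice, using $\|\nabla f(x)-\nabla f(p)\|\le Lh\,\cmls\eta$ and Item 3 of
Assumption~\ref{as:standing}.

For \eqref{eq:slope}, take $y=\nabla f(x)$ and $u=\D\cP(x)\xi$, so that
$\ip{y}{u}=\D F(x)\xi$. By \eqref{eq:defect}, the middle term is at most
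$\cMt\eta\|z\|\|\xi\|$. The last term vanishes in the first-order model. In the
zeroth-order model it is at most $\cmls\eta\|\xi\|$, because
$\|u\|\le(1+\cMt\eta)\|\xi\|$. The three terms add up to at most $e(x)\|\xi\|$.

For \eqref{eq:station}, take $y=\nabla f(p)$, a unit vector $u=\B v\in T_p\M$, and its
orthogonal projection $\xi$ on $\Tt_x$. Then $\|\xi\|\le1$ and
$\|u-\xi\|\le\|\B v-\A v\|\le\cM\eta$. The last term is at most $\cmls\eta$ in the
first-order model and vanishes in the other. Thus
$\ip{\nabla f(p)}{u}\le\|g\|+e_\M(x)$, and we maximize over $u$.
\end{proof}

The second-order term is bounded by compactness.

\begin{lemma}[Quadratic bound]\label{lem:quad}
There is $\Lt>0$ such that
\begin{equation}\label{eq:quad}
F(x+\xi)\le f(x)+\D F(x)\xi+\tfrac12\Lt\|\xi\|^2\qquad((x,\xi)\in K).
\end{equation}
\end{lemma}

\begin{proof}
The set $\{y+\xi:(y,\xi)\in K\}\subset\cU$ is compact and contains each segment
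$[x,x+\xi]$. Let $b_1$ and $b_2$ bound $\|\D\cP\|$ and $\|\D^2\cP\|$ on it, and let $G$
bound $\|\nabla f\|$ on $\Mt$. Along such a segment,
$\nabla F=(\D\cP)^\T(\nabla f\circ\cP)$ is Lipschitz with constant $Lb_1^2+Gb_2$.
Integrating along the segment gives \eqref{eq:quad}.
\end{proof}

Below, $\Lt$ is any positive constant for which \eqref{eq:quad} holds. This includes the
constant of the same name in \cite{SAS}.

\section{Convergence Analysis}

We first carry out the descent argument for an arbitrary method, and then apply it to
MMLS-RO. We write $\Delta\coloneqq f(x_0)-f^\star$.

\subsection{Analysis for a Generic Method}

In this subsection $g$ and $e\ge0$ are arbitrary, and the update is
$x_{i+1}=R_{x_i}(-\alpha_i g(x_i))$ for arbitrary maps $R_x$ into a set on which
$f\ge f^\star$. The stopping test and the step rules are those of
Subsection~\ref{sec:alg}.

\begin{thm}[Decrease and iteration bound]\label{thm:descent}
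Let $\sigma,\Lh>0$, and suppose that at every iterate $x$ from which a step is taken,
\begin{equation}\label{eq:model}
f(x)-f(R_x(-\alpha g))\ge\alpha\bigl(\sigma\beta-\tfrac12\Lh\alpha\bigr)\|g\|^2
\qquad(0\le\alpha\le Q/\|g\|).
\end{equation}
Define
\[
(\kappa,a)\coloneqq
\begin{cases}
\bigl((2\sigma-1)/4,\ 1/(2\Lh)\bigr)&\text{for the fixed step, if }\sigma>1/2,\\[2pt]
\bigl(\delta,\ \min\{\bar\alpha,\gamma(\sigma-2\delta)/\Lh\}\bigr)
 &\text{for backtracking, if }\delta<\sigma/2.
\end{cases}
\]
Then each step lowers $f$ by at least $\kappa\|g\|\min\{Q,a\|g\|\}$, and the number of
steps is at most
\begin{equation}\label{eq:count}
\frac{\Delta}{\kappa}\max\Bigl\{\frac1{Q\tau},\ \frac1{a\tau^2}\Bigr\}.
\end{equation}
Moreover, whenever $\alpha_\star\coloneqq2(\sigma\beta-\delta)/\Lh$ is positive,
backtracking returns $\alpha\ge\min\{\widehat\alpha,\gamma\alpha_\star\}$ after at most
$\max\{1,\ 2+\log_{1/\gamma}(\widehat\alpha/\alpha_\star)\}$ trials.
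\end{thm}

\begin{proof}
The fixed step satisfies $\alpha\le\beta/\Lh$, so
$\sigma\beta-\Lh\alpha/2\ge(\sigma-1/2)\beta\ge\kappa$.

By \eqref{eq:model}, backtracking accepts every trial $\alpha\le\alpha_\star$. If it makes
a $k$-th trial with $k\ge2$, then the previous one failed, so
$\gamma^{k-2}\widehat\alpha>\alpha_\star$. This proves the last assertion.

Under both rules, then, a step lowers $f$ by at least $\kappa\alpha\|g\|^2$. Since
$\beta\ge1/2$, both rules also give $\alpha\ge\min\{Q/\|g\|,a\}$, which yields the stated
decrease. Finally, $\|g\|>\tau$ at each step and the decreases add up to at most $\Delta$.
This gives \eqref{eq:count}.
\end{proof}

The next corollary is not needed for the main theorem. It covers the generic manifold
learning methods of \cite[Subsection 4.1]{SAS}, and its hypotheses are contained in
Assumptions 18 and 20 there.

\begin{corollary}[Generic manifold learning methods]\label{cor:generic}
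Let $\Mh\subset\R^D$ be a submanifold. At each iterate $x\in\Mh$, let $R_x$ map the ball of
radius $Q$ in a subspace containing $g(x)$ into $\Mh$, with $R_x(0)=x$ and differential
$J=\D R_x(0)$. Suppose that $\|g(x)-\grad_{\Mh}f(x)\|\le e(x)$, and that on this ball
\[
\|J\xi-\xi\|\le\Lv,\qquad
f(R_x(\xi))\le f(x)+\ip{\grad_{\Mh}f(x)}{J\xi}+\tfrac12\Lh\|\xi\|^2 .
\]
Then \eqref{eq:model} holds with $\sigma=1-3\Lv/Q$.
\end{corollary}

\begin{proof}
Since $J$ is linear, $\|Jg-g\|\le(\Lv/Q)\|g\|$. Since $\beta\ge1/2$, we have
$\|\grad_{\Mh}f\|\le(2-\beta)\|g\|\le3\beta\|g\|$. Therefore
\[
\ip{\grad_{\Mh}f}{Jg}\ge\|g\|^2-e\|g\|-3\beta(\Lv/Q)\|g\|^2=\sigma\beta\|g\|^2 .
\]
Now take $\xi=-\alpha g$ in the quadratic bound.
\end{proof}

If $8\Lv\le Q$, we may take $\sigma=5/8$ and $\kappa=1/16$, which gives Theorem 21 and
Corollary 22 of \cite{SAS}. If $6\Lv\le Q$, we may take $\sigma=1/2$, which gives Theorem
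23 and Corollary 24. The further conditions $\|g\|\ge16\Lh\Lv$ and
$\|g\|\ge6\Lv/\bar\alpha$ imposed there are not needed.

\subsection{Consequences for MMLS-RO}

We can now prove the main theorem, for both models and both step rules.

\begin{thm}[Global convergence of MMLS-RO gradient descent]\label{thm:main}
Let Assumption~\ref{as:standing} hold, and let $\tau>0$. Run \eqref{eq:iteration} in either
model with the stopping test \eqref{eq:stop}, and suppose that $\Mt$ is a manifold at the
iterates.
\begin{enumerate}
\item With the fixed step and $\Lh=\Lt$, the number of steps is at most
\[
\max\Bigl\{\frac{4\Delta}{Q\tau},\ \frac{8\Lt\Delta}{\tau^2}\Bigr\}.
\]
Each step uses one approximate gradient and one retraction, that is, one evaluation of
$\cP$.
\item With backtracking and $\delta\in(0,1/2)$, the number of steps is at most
\[
\max\Bigl\{\frac{\Delta}{\delta Q\tau},\
\frac{\Delta}{\delta\min\{\bar\alpha,\gamma(1-2\delta)/\Lt\}\,\tau^2}\Bigr\}.
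\]
Each step uses one approximate gradient and at most
$\max\bigl\{1,\ 2+\log_{1/\gamma}\frac{\widehat\alpha\Lt}{2(\beta-\delta)}\bigr\}$
retractions and cost evaluations.
\end{enumerate}
In both cases, the returned point $x$ and the point $p\in\M$ with $\cP(p)=x$ satisfy
\begin{gather}
f(x)\le f(x_0),\qquad \|g(x)\|\le\max\{\tau,2e(x)\},\qquad
\|x-p\|\le\cmls\sqrt D\,h^{m+1},\label{eq:out1}\\
\|\grad_\M f(p)\|\le\max\{\tau,2e(x)\}+e_\M(x).\label{eq:out2}
\end{gather}
As $h\to0$, the errors $e$ and $e_\M$ tend to zero uniformly, so the bound in
\eqref{eq:out2} tends to $\tau$.
\end{thm}

\begin{proof}
By \eqref{eq:slope}, $\D F(x)g\ge\|g\|^2-e\|g\|=\beta\|g\|^2$. Hence \eqref{eq:quad} with
$\xi=-\alpha g$ gives \eqref{eq:model} for $R_x(\xi)=\cP(x+\xi)$, with $\sigma=1$ and
$\Lh=\Lt$. Theorem~\ref{thm:descent} yields Items 1 and 2, as well as $f(x)\le f(x_0)$. The
rest of \eqref{eq:out1} is \eqref{eq:stop} and (F3), and \eqref{eq:out2} follows from
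\eqref{eq:station}. For the limit, $\|\nabla f\|\le\max_\M\|\nabla f\|+\cmls\eta$ on
$\M\cup\Mt$, and $c_f\eta\to0$ (Appendix~\ref{sec:app}).
\end{proof}

\begin{rem}[Recovering the original statements]
Theorems 26--29 of \cite{SAS} assume $2e(x_i)\le\|g(x_i)\|$ along the iteration, so that
only the first test in \eqref{eq:stop} is active. Their tolerances are
\[
\max\{16\Lt\Lv,\ 2e\}+\varepsilon\quad\text{(fixed step)},\qquad
\max\{6\Lv/\bar\alpha,\ 2e\}+\varepsilon\quad\text{(backtracking)},
\]
where $e$ is evaluated at the output and is then held fixed in the iteration count. Taking
this number as $\tau$ gives their bounds on $\|g(x)\|$ and $\|\grad_\M f(p)\|$. Their
iteration counts have $16$ and $32$ in place of our $4$ and $8$, and $1/2-2\delta$ in place
of our $1-2\delta$. Their count of trials has $2\gamma(\beta/2-\delta)$ in place of our
$2(\beta-\delta)$. Each of our bounds is thus at least as strong. Finally,
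\eqref{eq:defect} shows that one can take $\Lv=\cMt Q\eta$. So the thresholds involving
$\Lv$ tend to zero with $h$ when $\Lt$ stays bounded, which is how \cite{SAS} treats it.
Theorem~\ref{thm:main} has no such thresholds, and it neither needs nor asserts a bound on
$\Lt$ that is uniform in $h$.
\end{rem}

\begin{rem}[The condition on $h$]\label{rem:smallh}
In the zeroth-order model, \cite{SAS} assumes $Lh\le1$ together with
$\|\D\cP(x)\xi-\xi\|\le\Lv\le Q/6$ on $K$. This also suffices. By linearity,
$\|u\|\le\frac76\|\xi\|$ in the proof of \eqref{eq:slope}, which therefore holds with
$\frac76e$ in place of $e$. Since $e\le\beta\|g\|$, we obtain \eqref{eq:model} with
$\sigma=5/6$. This exceeds the values $5/8$ and $1/2$ that give the constants of
\cite{SAS}.
\end{rem}

\section{Conclusions}

The convergence of MMLS-RO gradient descent follows from the formula
$\D\cP(x)=\Bt\bU^\T$, the identity \eqref{eq:three} and the usual descent argument. The
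formula shows that the defect of the retraction and the error in the tangent space come
from the same matrix $\Bt-\A$, so they need to be paid for only once. Two questions are not
addressed here: a bound on $\Lt$ that is uniform in $h$, and a line search that uses only
fitted values of $f$.

\appendix
\section{Background on the Sampled Gradient}\label{sec:app}

This appendix concerns only the constant $c_f$ of the zeroth-order model. We prove the
estimate that \cite{SAS} takes from its Lemma 31. The proof given there uses a Taylor
polynomial of degree $m$ and, through \cite[Section 2.1]{SRD}, the stability of the
least-squares fit. We state both requirements explicitly.

The fit to data $y_j$ is the polynomial $\psi$ of degree at most $m$ that minimizes
$\sum_j\theta_j(\psi(t_j)-y_j)^2$, where $\theta_j=\Psi(\|r_j-q\|/h)$. The profile $\Psi$ is
nonincreasing, finite on $(0,\infty)$, and zero beyond some $c_1$. An infinite weight, which
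can occur only when $r_j=q$, means interpolation at that sample. Let
$I=\{j:\|r_j-q\|\le c_1h\}$. We understand well-posedness of the fit in the uniform sense,
and call this \emph{stability}: the fit is unique, and
\begin{equation}\label{eq:stable}
\|\nabla\psi(0)\|\le C h^{-1}\max_{j\in I}|y_j| .
\end{equation}
Here and below, $C$ denotes constants independent of $h$ and $p$. Lemma~\ref{lem:stable}
shows that stability is automatic when the weight is wide enough.

As $h\to0$, the pair $(q,H)$ tends to $(p,T_p\M)$ \cite[Lemma 4.4]{SL}. By compactness of
$\M$ and the implicit function theorem, there is therefore a fixed $\rho>0$ with the
following property for small $h$. The map $\varphi$ is defined and $2$-Lipschitz on the ball
of radius $\rho$, and it covers the points of $\M$ within $\rho$ of $q$. If $\M$ is of class
$C^{k+1}$, then the derivatives of $\varphi$ of orders $1$ to $k+1$ are bounded by $C$. In
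particular, $r_j=\varphi(t_j)$ and $\|t_j\|\le c_1h$ for $j\in I$.

\begin{lemma}[Approximation order of the sampled gradient]\label{lem:cf}
Let $1\le k\le m$. Suppose that $\M$ is of class $C^{k+1}$, that $f|_\M$ has Lipschitz
derivatives of order $k$, and that the fit is stable. Then
\[
\|\nabla\pi_f(0)-\B^\T\nabla f(p)\|\le Ch^k .
\]
\end{lemma}

\begin{proof}
Let $T$ be the Taylor polynomial of degree $k$ of $f\circ\varphi$ at $0$. Then
$\nabla T(0)=\B^\T\nabla f(p)$, and $|f(r_j)-T(t_j)|\le Ch^{k+1}$ for $j\in I$. The fit is
linear in the data and reproduces $T$, so $\pi_f-T$ is the fit to these residuals. Apply
\eqref{eq:stable}.
\end{proof}

With $k=m$, the constant $c_f$ can be chosen independent of $h$, as in \cite{SAS}. With
$k=1$, a Lipschitz gradient is already enough to choose $c_f$ so that $c_f\eta\to0$, which
is all that Theorem~\ref{thm:main} uses.

\begin{lemma}[Wide weights are stable]\label{lem:stable}
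If $c_2\coloneqq\Psi(8m^2+2)>0$, then the fit is stable for small $h$.
\end{lemma}

\begin{proof}
We use the norming set argument of \cite[Chapter 3]{Wendland}. Let $r_0$ be a sample nearest
to $q$, so that $\|t_0\|\le\|r_0-q\|\le h$. Write $\|y\|_\theta^2=\sum_j\theta_jy_j^2$, with
$\infty\cdot0=0$, and identify a polynomial with its values at the $t_j$.

Let $\psi$ be any polynomial of degree at most $m$. Let $N=|\psi(t^\star)|$ be its maximum
modulus on the closed ball of radius $R=4m^2h$ about $0$. Markov's inequality for the ball
\cite{Kellogg} states that $\|\nabla\psi\|\le m^2N/R=N/(4h)$ there. Choose $t'$ with
$\|t'\|\le R-h$ and $\|t'-t^\star\|\le h$, and a sample $r_j$ within $h$ of $\varphi(t')$.
Then $\|t_j\|\le R$ and $\|t_j-t^\star\|\le2h$, so $|\psi(t_j)|\ge N/2$. Also
\[
\|r_j-q\|\le h+2\|t'-t_0\|+h\le(8m^2+2)h,
\]
so $\theta_j\ge c_2$. Hence
\begin{equation}\label{eq:norming}
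4h\|\nabla\psi(0)\|\le N\le2c_2^{-1/2}\|\psi\|_\theta .
\end{equation}
In particular, the fit is unique.

Now let $\psi$ be the fit to data with $|y_j|\le1$ on $I$. Subtracting $y_0$ from the data
does not change $\nabla\psi$, so we may assume $y_0=0$ and $|y_j|\le2$. Every sample other
than $r_0$ is at least $h/c_{qu}$ from $q$, so its weight is at most $\Psi(1/c_{qu})$. By
separation and a volume comparison, $I$ has at most $C$ elements. Thus $\|y\|_\theta\le C$.
Comparing $\psi$ with the zero polynomial gives $\|\psi-y\|_\theta\le\|y\|_\theta$, so
$\|\psi\|_\theta\le2C$. Now \eqref{eq:norming} yields \eqref{eq:stable}.
\end{proof}

\end{document}
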